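# SHARP NESTED-DISTANCE STABILITY OF TAME MULTISTAGE STOCHASTIC PROGRAMS UNDER CONDITIONAL DENSITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug and Pichler bounded the change in the optimal value of a multistage stochastic program by the nested distance $\mathsf{dl}_r$. Their theorem requires a convex program with deterministic constraints and a loss which is Hölder continuous in the scenario. We extend it to programs with random constraints, bounded integer variables and discontinuous losses.

We assume that the random constraints and the irregular part of the loss are semialgebraic or, more generally, definable in an o-minimal structure. This part of the loss is bounded, and recourse is relatively complete. The random data entering these parts range over cubes and, under one of the two models, have conditional densities bounded by $M_1,\dots,M_T$. The other model is arbitrary and may be a finite tree. The bound then acquires the additional term $C\,(M_1\cdots M_T\,\mathsf{dl}_r)^{r/(r+1)}$. The constant $C$ depends on the program, but the exponent does not depend on the horizon, the dimensions or the degrees. Both the exponent and the product of the density bounds are best possible. We prove a sharp version for densities in $L^p$ as well.

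Finally, for processes with values in cubes, the optimal values of all bounded semialgebraic programs with relatively complete recourse are continuous at a given model if and only if its conditional distributions almost surely charge no algebraic hypersurface.

**Key words.** Stochastic Optimization, Quantitative Stability, Nested Distance, Mixed-Integer Programming, O-minimal Structures

**AMS subject classifications.** 90C15, 90C31, 90C11, 03C64

## 1. Introduction

Multistage models in energy, production and logistics contain start-up decisions, fixed charges and capacity constraints with random data. For numerical solution the scenario process is replaced by a finite tree. One then needs to know how much the optimal value has changed, and whether the solution found on the tree can be turned into a good feasible policy for the original problem.

The basic estimate is due to Pflug and Pichler [15, Theorem 6.1]; see [16] for its recent use in scenario generation. Suppose that the feasible set is deterministic and convex, and that the loss is convex in the decision and uniformly $\beta$-Hölder in the scenario with constant $L$. Then

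$$|v(\mathbb P)-v(\tilde{\mathbb P})|\le L\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^\beta .\tag{1.1}$$

It is known from causal transport that convexity is not essential for such estimates, and that a one-sided inequality needs only a one-sided condition on the coupling (cf. [1, 3]). The other assumptions are more serious. They allow a decision taken in one scenario to be reused, at nearly the same cost, in every nearby scenario. With random constraints such a decision may be infeasible, and with integer variables there may be no feasible decision close to it.

Random constraints have been treated for multistage linear programs [9, 12], for Markovian programs with locally Lipschitz value functions [20], and for nonlinear programs under continuity and Lipschitz assumptions [21]. These results need no densities, but they do not cover discontinuous recourse costs. For mixed-integer recourse there is a quantitative *two-stage* theory, based on discrepancies [19, 17, 18] or on problem-dependent transportation costs [14]. For a single function of bounded variation of a real random variable with bounded density, Avikainen [2] proved an estimate with the optimal exponent $r/(r+1)$. We are not aware of a multistage counterpart for programs with discontinuous recourse costs.

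This paper provides one. Its main result contains (1.1) and adds one term for the irregular part of the program. Let this part be tame (for instance semialgebraic) and bounded, let recourse be relatively complete, and let the data entering it have conditional densities on a cube which are bounded by $M_t$ under one of the two models. Then

$$|v(\mathbb P)-v(\tilde{\mathbb P})|\le L\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^\beta+C\Lambda\,\bigl(M_1\cdots M_T\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})\bigr)^{\frac r{r+1}},\tag{1.2}$$

where $\Lambda$ is the size of the irregular part of the loss. Thus the exponent for one jump at one stage remains valid for any number of stages, and for $r=\infty$ the new term is linear. No constraint qualification is needed, and the conditional distributions need not depend continuously on the past.

The obstacle is that cost-to-go functions are not tame, because they involve integrals with respect to arbitrary conditional distributions. We work instead with a distance between *histories* which involves no probabilities. It is obtained by nesting Hausdorff distances and therefore stays tame. The key observation is that a uniform bound on the length of tame curves survives each nesting step. Its proof adapts the talweg (valley line) argument of Kurdyka [13], which Daniilidis and Drusvyatskiy [5] applied to moving subsets of $\mathbb R^n$. We need it in abstract pseudometric spaces, so that it can be iterated.

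Section 2 describes the class of programs. Section 3 contains the geometric estimates, and Section 4 constructs the distance of histories. Section 5 proves the stability theorem and its sharpness. Section 6 determines the models at which all semialgebraic programs of this class are stable. Mixed-integer programs and finite trees are discussed in Section 7.

## 2. Definitions and Class of Programs

Throughout, $T\ge1$, $|\cdot|$ is the maximum norm and $\lambda$ is Lebesgue measure.

**Nested distributions.** Let $(\Xi_t,d_t)$, $t=0,\dots,T$, be Polish metric spaces and put $d(\xi,\tilde\xi)=\sum_t d_t(\xi_t,\tilde\xi_t)$. We represent a nested distribution $\mathbb P$ by the following objects (cf. [15, Appendix]):

- a Borel probability $P$ on a product $\Omega=\Omega_1\times\dots\times\Omega_T$ of standard Borel spaces;
- the filtration $\mathcal F_t=\sigma(\omega_{:t})$, where $\omega_{:t}=(\omega_1,\dots,\omega_t)$ and $\mathcal F_0$ is trivial;
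- $\mathcal F_t$-measurable values $\xi_t\in\Xi_t$.

Objects belonging to a second nested distribution $\tilde{\mathbb P}$ carry a tilde. A coupling $\pi$ of $P$ and $\tilde P$ is *causal* if

$$\pi[A\times\tilde\Omega\mid\mathcal F_t\otimes\tilde{\mathcal F}_t]=P[A\mid\mathcal F_t]\qquad(A\in\mathcal F_T,\ 0\le t\le T).\tag{2.1}$$

It is *bicausal* if this also holds with the two models exchanged. For $1\le r\le\infty$, the *causal distance* $\mathsf{cl}_r(\mathbb P,\tilde{\mathbb P})$ and the *nested distance* $\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})$ are the infima of $\|d(\xi,\tilde\xi)\|_{L^r(\pi)}$ over causal and bicausal couplings, respectively. The nested distance dominates the causal distances in both directions.

**Tame sets.** An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^n$ which contains the semialgebraic sets, is closed under finite unions, complements, products and coordinate projections, and whose members in $\mathbb R$ are finite unions of points and intervals. We fix such a structure and call its members *definable*. A map is definable if its graph is, and a family of sets is definable if it consists of the fibers of a definable set.

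The semialgebraic sets form an o-minimal structure. There is also one in which $\exp$, $\log$ and all real powers are definable [8]. We use three standard facts [7, Chapters 1, 3 and 6].

- **(T1) Closure.** Sets described by first-order formulas in definable sets are definable. In particular, suprema, infima and upper limits of definable functions are definable, possibly with infinite values. Definable sets and maps are Borel.
- **(T2) Definable choice.** A definable family of nonempty sets has a definable selection.
- **(T3) Uniform monotonicity.** For every definable $f\colon B\times[0,1]\to[0,\infty]$ there is $k\in\mathbb N$ with the following property. For each $b\in B$ one can remove at most $k$ points from $[0,1]$, including $0$ and $1$, so that on each remaining interval $f(b,\cdot)$ is either identically $\infty$, or finite, continuous and monotone.

**The program.** It has the following components.

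- *Random data.* For $t=1,\dots,T$ let $K_t=[0,1]^{n_t}$ and let $\theta_t\colon\Xi_t\to K_t$ be 1-Lipschitz. The vector $\zeta_t=\theta_t(\xi_t)$ is the part of the scenario which enters the constraints and the irregular part of the loss. We allow $n_t=0$; then $K_t$ is a point of measure one.

- *Histories and constraints.* Let $Y_0$ be a definable set of deterministic parameters. Recursively, let $Z_t\subseteq Y_t\times\mathbb R^{m_t}$ be definable and put $Y_{t+1}=Z_t\times K_{t+1}$. The histories before and after the decision $x_t$ are
$$y_t=(a,x_0,\zeta_1,x_1,\dots,\zeta_t)\in Y_t,\qquad z_t=(y_t,x_t)\in Z_t .$$
We assume *relatively complete recourse*: the set $X_t(y)=\{x:(y,x)\in Z_t\}$ is nonempty for every $y\in Y_t$ and $0\le t\le T$. It need not be closed, bounded or convex.

- *Features.* A definable map $\Phi\colon Z_T\to[0,1]^N$ is given. It need not be continuous. We call $(Y_0,Z_0,\dots,Z_T,\Phi)$ a *tame system*.

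- *Free decisions.* Further decisions $u_t$ are taken in nonempty deterministic sets $U_t$, which may be arbitrary measurable spaces.

- *Loss.* The loss $H(\xi,z,u)$ is real-valued and measurable. For some $L,\Lambda\ge0$ and $0<\beta\le1$ it satisfies
$$|H(\xi,z,u)-H(\tilde\xi,\tilde z,u)|\le L\,d(\xi,\tilde\xi)^\beta+\Lambda\,|\Phi(z)-\Phi(\tilde z)|\tag{2.2}$$
for all $\xi,\tilde\xi,u$ and all $z,\tilde z\in Z_T$.

Fix $a\in Y_0$, the same for both models. A *policy* for $\mathbb P$ consists of $\mathcal F_t$-measurable decisions $x_t\in X_t(y_t)$ and $u_t\in U_t$. We require feasibility for every $\omega$; by (T2), violations on null sets can always be repaired. The optimal value is

$$v(\mathbb P)=\inf\{\mathbb E_P\,H(\xi,z_T,u):\ (x,u)\text{ is a policy for }\mathbb P\},\tag{2.3}$$

where an expectation is $+\infty$ if the positive part is not integrable.

**Remark 1.** With $n_t=m_t=0$ and $\Lambda=0$, problem (2.3) is that of [15, Theorem 6.1] without the convexity assumption. With $L=0$ and $H=\Phi$ it is an arbitrary definable program with relatively complete recourse and a loss in $[0,1]$. Integer variables with bounded range are admissible, since finite sets are semialgebraic.

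**Definition 2.1 (Density bounds).** *Let $1<p\le\infty$, and let $\mu_t(\omega)$ be the conditional distribution of $\zeta_t$ given $\mathcal F_{t-1}$. We say that $\mathbb P$ has the $L^p$ density bounds $M_1,\dots,M_T$ if, for every $t$ and almost every $\omega$, the measure $\mu_t(\omega)$ has a density of norm at most $M_t$ in $L^p(K_t,\lambda)$.*

Necessarily $M_t\ge1$. The definition imposes nothing on the remaining components of $\xi_t$.

## 3. Rectifiable Distances

For a pseudometric $\rho$ on a set $Z$ and a map $\gamma\colon[0,1]\to Z$, the *variation* $\operatorname{Var}_\rho\gamma$ is the supremum of $\sum_i\rho(\gamma(s_{i-1}),\gamma(s_i))$ over all finite increasing sequences in $[0,1]$. We do not assume that $\gamma$ is continuous.

**Definition 3.1.** *A definable pseudometric $\rho\colon Z\times Z\to[0,1]$ is* rectifiable *if every definable map $\gamma\colon B\times[0,1]\to Z$ satisfies*
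$$\sup_{b\in B}\operatorname{Var}_\rho\gamma(b,\cdot)<\infty .$$

By (T3) the usual metric on $[0,1]$ is rectifiable. The pullback of a rectifiable pseudometric by a definable map is rectifiable, and so is the maximum of two rectifiable pseudometrics. Hence $|\Phi(z)-\Phi(z')|$ is rectifiable for every definable $\Phi$ with values in $[0,1]^N$.

Recall that the Hausdorff distance of nonempty sets $S,S'\subseteq Z$ can be written as

$$\mathsf h_\rho(S,S')=\sup_{z\in Z}\bigl|\operatorname{dist}_\rho(z,S)-\operatorname{dist}_\rho(z,S')\bigr|.\tag{3.1}$$

**Lemma 3.2 (Nesting preserves rectifiability).** *Let $\rho$ be rectifiable on $Z$, and let $(S_y)_{y\in Y}$ be a definable family of nonempty subsets of $Z$. Then $(y,y')\mapsto\mathsf h_\rho(S_y,S_{y'})$ is rectifiable on $Y$.*

*Proof.* This pseudometric is at most $1$ and is definable by (T1). Let $\gamma\colon B\times[0,1]\to Y$ be definable, and put

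$$g_b(s,z)=\operatorname{dist}_\rho(z,S_{\gamma(b,s)}),\qquad \ell_b(s,z)=\limsup_{s'\to s}\frac{|g_b(s',z)-g_b(s,z)|}{|s'-s|},\qquad \varphi_b(s)=\sup_{z\in Z}\ell_b(s,z).$$

These functions are definable jointly in all variables, and $g_b(s,\cdot)$ is 1-Lipschitz for $\rho$.

We first bound the integral of $\varphi_b$. By (T2) there is $c_{b,R}(s)\in Z$, definable in $(b,R,s)\in B\times(0,\infty)\times[0,1]$, such that

$$\ell_b\bigl(s,c_{b,R}(s)\bigr)\ge\tfrac12\min\{\varphi_b(s),R\}.$$

Put $G_{b,R}(s)=g_b(s,c_{b,R}(s))\in[0,1]$. By rectifiability of $\rho$ and by (T3) there is a constant $A$ with

$$\operatorname{Var}_\rho c_{b,R}+\operatorname{Var}G_{b,R}\le A\qquad\text{for all }b,R .$$

Fix $b$ and $R$, and drop these indices from $c$ and $G$. Let $V(s)$ be the sum of the variations of $c$ and $G$ on $[0,s]$. Then

$$\begin{aligned}|g_b(s',c(s))-g_b(s,c(s))|&\le|g_b(s',c(s))-g_b(s',c(s'))|+|G(s')-G(s)|\\&\le\rho(c(s),c(s'))+|G(s')-G(s)|\\&\le|V(s')-V(s)|.\end{aligned}$$

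Thus $\frac12\min\{\varphi_b,R\}\le V'$ wherever the nondecreasing function $V$ is differentiable, which is almost everywhere. Since $\int_0^1V'\le A$, letting $R\to\infty$ gives

$$\int_0^1\varphi_b(s)\,\mathrm ds\le2A\qquad(b\in B).\tag{3.2}$$

Now apply (T3) to $\varphi$, with at most $k$ exceptional points for each $b$. Let $I$ be one of the remaining intervals. By (3.2), $\varphi_b$ is not identically infinite on $I$, so it is finite and continuous there. For each $z$, all Dini derivatives of $g_b(\cdot,z)$ are bounded in absolute value by $\varphi_b$ at *every* point of $I$. Hence $g_b(\cdot,z)$ is locally Lipschitz on $I$, and its derivative is bounded by $\varphi_b$. By (3.1),

$$\mathsf h_\rho\bigl(S_{\gamma(b,s)},S_{\gamma(b,s')}\bigr)\le\int_s^{s'}\varphi_b\qquad(s<s'\text{ in }I).$$

In any partition of $[0,1]$, at most $2k$ of the closed subintervals contain an exceptional point, and each of these contributes at most $1$. The variation of $\gamma(b,\cdot)$ is therefore at most $2A+2k$ for every $b$. □

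The next lemma passes from curves to cubes. Applying Lemma 3.2 once more avoids any loss in the exponent.

**Lemma 3.3 (Mean oscillation).** *Let $\sigma$ be rectifiable on $Y$, let $K=[0,1]^n$, and let $f\colon B\times K\to Y$ be definable. There is a constant $C$ such that*

$$\int_K\ \sup_{e'\in K,\ |e'-e|\le\delta}\sigma\bigl(f(b,e),f(b,e')\bigr)\,\mathrm de\le C\delta\qquad(b\in B,\ \delta>0).$$

*Proof.* For $0\le j\le n$ let

$$S_j(e)=\bigl\{f(b,e'):\ e'\in K,\ |e'_i-e_i|\le\delta\text{ for }i\le j,\ e'_i=e_i\text{ for }i>j\bigr\}.$$

These are definable families of nonempty sets, indexed by $(b,\delta,e)$. The integrand equals $\mathsf h_\sigma(S_0(e),S_n(e))$, which is at most $\sum_{j=1}^n\mathsf h_\sigma(S_{j-1}(e),S_j(e))$.

Fix $j$, and write $e[s]$ for $e$ with its $j$-th coordinate replaced by $s$. By Lemma 3.2, the curve $s\mapsto S_{j-1}(e[s])$ has $\mathsf h_\sigma$-variation at most a constant $A_j$ which does not depend on $b,\delta,e$. Let $V(s)$ be its variation on $[0,s]$, extended by $0$ for $s<0$ and by $V(1)$ for $s>1$. The function $V$ does not depend on $e_j$. Since

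$$S_j(e)=\bigcup_{s\in[0,1],\ |s-e_j|\le\delta}S_{j-1}(e[s]),$$

we have

$$\mathsf h_\sigma(S_{j-1}(e),S_j(e))\le V(e_j+\delta)-V(e_j-\delta).$$

The integral of the right side over $e_j\in\mathbb R$ is $2\delta V(1)\le2\delta A_j$. The left side is Borel in $e$ by (T1). Fubini's theorem gives the assertion with $C=2\sum_jA_j$. □

## 4. The Distance of Histories

Two histories should be close if each continuation of one can be matched by a continuation of the other with similar random data and similar final features. The following recursion makes this precise. Similar recursions define branching distances of transition systems [6].

**Definition 4.1 (The distance of histories).** *Given a tame system, put $\rho_T(z,z')=|\Phi(z)-\Phi(z')|$ on $Z_T$. Going backwards, define pseudometrics $\sigma_t$ and $\tau_t$ on $Y_t$ and $\rho_{t-1}$ on $Z_{t-1}$ by*

$$\begin{aligned}\sigma_t(y,y')&=\mathsf h_{\rho_t}\bigl(\{y\}\times X_t(y),\ \{y'\}\times X_t(y')\bigr)&&(t\ge0),\\ \tau_t\bigl((z,e),(z',e')\bigr)&=\max\bigl\{\sigma_t((z,e),(z',e')),\ |e-e'|\bigr\}&&(t\ge1),\\ \rho_{t-1}(z,z')&=\mathsf h_{\tau_t}\bigl(\{z\}\times K_t,\ \{z'\}\times K_t\bigr)&&(t\ge1).\end{aligned}$$

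By Lemma 3.2 and induction, all these pseudometrics are rectifiable. For $z\in Z_{t-1}$, $e\in K_t$ and $s>0$ put

$$o_t(z,e,s)=\sup\bigl\{\sigma_t((z,e),(z,e')):\ e'\in K_t,\ |e'-e|\le s\bigr\}.$$

This function is definable, bounded by $1$ and nondecreasing in $s$. Lemma 3.3 provides constants $C_t\ge1$, depending only on the tame system, with

$$\int_{K_t}o_t(z,e,s)\,\mathrm de\le C_t\,s\qquad(z\in Z_{t-1},\ s>0).\tag{4.1}$$

**Transfer of a policy.** Let $\pi$ be a causal coupling, let $(\tilde x,\tilde u)$ be a policy for $\tilde{\mathbb P}$ with histories $\tilde y_t,\tilde z_t$, and let $\delta>0$. By the definition of $\sigma_t$ and by (T2), we can choose $x_t\in X_t(y_t)$ as a definable function of $(y_t,\tilde z_t,\delta)$ such that

$$\rho_t(z_t,\tilde z_t)<\sigma_t(y_t,\tilde y_t)+\delta.\tag{4.2}$$

Starting from $y_0=a$ and setting $y_t=(z_{t-1},\zeta_t)$, we obtain decisions $x_t$ on $\Omega\times\tilde\Omega$. They are $\mathcal F_t\otimes\tilde{\mathcal F}_t$-measurable and everywhere feasible for the data $\zeta$. Causality allows their dependence on $\tilde\omega$ to be removed (Lemma A.1), so that

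$$v(\mathbb P)\le\mathbb E_\pi H(\xi,z_T,\tilde u).\tag{4.3}$$

The error of this transfer can be measured on either side. Let $(z^*,\zeta^*,\mu^*,\mathcal G_t)$ denote one of

$$(z,\zeta,\mu,\ \mathcal F_t\otimes\tilde{\mathcal F}_t)\qquad\text{or}\qquad(\tilde z,\tilde\zeta,\tilde\mu,\ \tilde{\mathcal F}_t),$$

and define

$$D_0=\delta,\qquad D_t=2D_{t-1}+o_t\bigl(z^*_{t-1},\zeta^*_t,2D_{t-1}\bigr).\tag{4.4}$$

**Proposition 4.2 (Transfer error).** *For either choice of the starred side:*

(a) *$z^*_{t-1}$ and $D_{t-1}$ are $\mathcal G_{t-1}$-measurable, and $\mu^*_t$ is the conditional distribution of $\zeta^*_t$ given $\mathcal G_{t-1}$ under $\pi$.*

(b) $\mathbb E_\pi|\Phi(z_T)-\Phi(\tilde z_T)|\le\pi[d(\xi,\tilde\xi)>\delta]+\mathbb E_\pi\min\{1,D_T\}$.

*Proof.* The measurability in (a) follows by induction. The statement about $\mu^*_t$ follows from (2.1) for the first choice. For the second it holds because $\tilde P$ is a marginal of $\pi$.

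Since $\rho_T\le1$, part (b) follows once we show that $\rho_t(z_t,\tilde z_t)<D_t$ for all $t$ on the event $\{d(\xi,\tilde\xi)\le\delta\}$. For $t=0$ this is (4.2), because $y_0=\tilde y_0=a$.

Assume the inequality for $t-1$, and mark the side which is not starred by a prime. By the definition of $\rho_{t-1}$ there is $e\in K_t$ with

$$|e-\zeta'_t|<D_{t-1}\qquad\text{and}\qquad\sigma_t\bigl((z^*_{t-1},e),(z'_{t-1},\zeta'_t)\bigr)<D_{t-1}.$$

As $\theta_t$ is 1-Lipschitz, $|\zeta^*_t-\zeta'_t|\le\delta\le D_{t-1}$. Hence $|e-\zeta^*_t|\le2D_{t-1}$, and the triangle inequality gives

$$\sigma_t(y_t,\tilde y_t)\le o_t(z^*_{t-1},\zeta^*_t,2D_{t-1})+D_{t-1}.$$

Together with (4.2) and $\delta\le D_{t-1}$, this yields $\rho_t(z_t,\tilde z_t)<D_t$. □

## 5. Stability of the Optimal Value

We can now state the main result. For $1<p\le\infty$ put $\alpha=1-1/p$. The exponent $r/(r+\alpha)$ is read as $1$ when $r=\infty$.

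**Theorem 5.1 (Hölder property of the value function).** *For every tame system there is a constant $C$, depending on nothing else, with the following property. Let $a\in Y_0$, let $H$ satisfy (2.2), and let $1<p\le\infty$ and $1\le r\le\infty$. Suppose that at least one of $\mathbb P$ and $\tilde{\mathbb P}$ has the $L^p$ density bounds $M_1,\dots,M_T$. Put $M=M_1\cdots M_T$ and*

$$\Psi(w)=L\,w^\beta+C\Lambda\,(M w^\alpha)^{\frac r{r+\alpha}}.$$

*If $\mathsf{cl}_r(\mathbb P,\tilde{\mathbb P})<\infty$, then*

$$v(\mathbb P)\le v(\tilde{\mathbb P})+\Psi\bigl(\mathsf{cl}_r(\mathbb P,\tilde{\mathbb P})\bigr).\tag{5.1}$$

*In particular, if the nested distance and one of the two optimal values are finite, then*

$$|v(\mathbb P)-v(\tilde{\mathbb P})|\le\Psi\bigl(\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})\bigr).\tag{5.2}$$

For $p=\infty$, (5.2) is (1.2). If $n_t=m_t=0$ and $\Lambda=0$, the density assumption is void and (5.2) is (1.1).

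The new term has the right order simultaneously in the distance and in each of the bounds $M_t$.

**Theorem 5.2 (Best possible bound).** *For every $T$ there is a semialgebraic tame system with $\Xi_t=K_t=[0,1]$ for $t\ge1$ and with loss $H=\Phi\in\{0,1\}$ which has the following property. For all $1<p\le\infty$, $1\le r\le\infty$, $M_1,\dots,M_T\ge2$ and $w>0$, there are $a\in Y_0$, a model $\mathbb P$ with these $L^p$ density bounds, and a model $\tilde{\mathbb P}$ with $\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})\le w$, such that*

$$|v(\mathbb P)-v(\tilde{\mathbb P})|\ge2^{-T-1}\min\Bigl\{1,\ (Mw^\alpha)^{\frac r{r+\alpha}}\Bigr\}.$$

*Proof of Theorem 5.1.* We may assume $v(\tilde{\mathbb P})<\infty$. Let $w>\mathsf{cl}_r(\mathbb P,\tilde{\mathbb P})$, and choose a causal $\pi$ with $\|d\|_{L^r(\pi)}\le w$. Take a policy $(\tilde x,\tilde u)$ whose expected loss is less than $+\infty$, and transfer it as in Section 4 with some $\delta>0$. By (4.3), (2.2) and Jensen's inequality,

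$$v(\mathbb P)\le\mathbb E_{\tilde P}H(\tilde\xi,\tilde z_T,\tilde u)+Lw^\beta+\Lambda\,\mathbb E_\pi|\Phi(z_T)-\Phi(\tilde z_T)|.\tag{5.3}$$

Let the starred side be one which has the density bounds. The exponent conjugate to $p$ is $1/\alpha$. Proposition 4.2(a), Hölder's inequality and (4.1) therefore give

$$\begin{aligned}\mathbb E_\pi\bigl[o_t(z^*_{t-1},\zeta^*_t,2D_{t-1})^\alpha\bigm|\mathcal G_{t-1}\bigr]&=\int_{K_t}o_t(z^*_{t-1},e,2D_{t-1})^\alpha\,\mu^*_t(\mathrm de)\\&\le M_t\Bigl(\int_{K_t}o_t(z^*_{t-1},e,2D_{t-1})\,\mathrm de\Bigr)^\alpha\\&\le M_t\,(2C_tD_{t-1})^\alpha .\end{aligned}$$

The function $s\mapsto s^\alpha$ is subadditive, and $C_t,M_t\ge1$. Hence (4.4) yields

$$\mathbb E_\pi D_t^\alpha\le4C_tM_t\,\mathbb E_\pi D_{t-1}^\alpha .$$

This recursion is linear, so the exponent does not deteriorate from stage to stage. With $C_*=4^TC_1\cdots C_T$ we obtain

$$\mathbb E_\pi\min\{1,D_T\}\le\mathbb E_\pi D_T^\alpha\le C_*M\delta^\alpha,$$

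and Proposition 4.2(b) gives

$$\mathbb E_\pi|\Phi(z_T)-\Phi(\tilde z_T)|\le\pi[d>\delta]+C_*M\delta^\alpha.\tag{5.4}$$

For $r=\infty$ take $\delta=w$, so that the first term vanishes. For $r<\infty$ take $\delta=(w^r/M)^{1/(r+\alpha)}$. Then by Markov's inequality

$$\pi[d>\delta]\le(w/\delta)^r=M\delta^\alpha=(Mw^\alpha)^{\frac r{r+\alpha}}.$$

Put $C=1+C_*$ and insert (5.4) into (5.3). Taking the infimum over $(\tilde x,\tilde u)$ and letting $w$ decrease to $\mathsf{cl}_r(\mathbb P,\tilde{\mathbb P})$ proves (5.1). The hypotheses are symmetric in the two models, so (5.2) follows by exchanging them. □

**Remark 2 (Extension of policies).** Let $w>\mathsf{cl}_r(\mathbb P,\tilde{\mathbb P})$. By the proof and Lemma A.1, every policy for $\tilde{\mathbb P}$ with finite expected loss yields a feasible, nonrandomized policy for $\mathbb P$ whose expected loss is larger by at most $\Psi(w)$. Consequently, if the optimal values are finite and $w>\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})$, an $\varepsilon$-optimal policy for $\tilde{\mathbb P}$ yields an $(\varepsilon+2\Psi(w))$-optimal policy for $\mathbb P$.

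*Proof of Theorem 5.2.* Let $\Xi_0$ be a point and $\zeta_t=\xi_t$. The parameter is $a=(\ell,k_2,\dots,k_T)\in(0,1]\times[2,\infty)^{T-1}$. There is no decision at stage $0$. The constraints and the loss are

$$x_1=\min\{1,\xi_1/\ell\},\qquad x_t=k_t\xi_t-(k_t-1)x_{t-1}\quad(t\ge2),\qquad H=\Phi=\mathbb 1\{x_T\notin(0,1]\}.$$

Given $p,r,M_t$ and $w$, set

$$q=2^{-T}\min\bigl\{1,(Mw^\alpha)^{\frac r{r+\alpha}}\bigr\},\qquad\ell=(2q/M_1)^{1/\alpha},\qquad k_t=M_t^{1/\alpha},\qquad\Gamma=\prod_{t=2}^T(k_t-1)\ge1 .$$

Let $W_1,\dots,W_T$ be independent and uniform on $(0,1]$, and let $E$ be an independent event of probability $q$. The variable $W_t$ is revealed at stage $t$, and $E$ at stage $1$.

Define $\mathbb P$ by $\xi_1=\ell W_1$ on $E$, $\xi_1=W_1$ off $E$, and

$$\xi_t=\frac{(k_t-1)x_{t-1}+W_t}{k_t}\qquad(t\ge2).$$

Then $x_1\in(0,1]$ and $x_t=W_t$ for $t\ge2$. Hence $\xi_t\in[0,1]$ and $v(\mathbb P)=0$. The density of $\xi_1$ has $L^p$ norm at most $q\ell^{-\alpha}+1=M_1/2+1\le M_1$. For $t\ge2$, $\xi_t$ is conditionally uniform on an interval of length $1/k_t$, so its conditional density has norm $k_t^\alpha=M_t$.

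Define $\tilde{\mathbb P}$ on the same filtered space. On $E$ replace $\xi_1$ by $(1-1/\Gamma)\xi_1$, and leave all other scenario values unchanged. On $E$ we have

$$\tilde x_1-x_1=-W_1/\Gamma,\qquad\tilde x_t-x_t=-(k_t-1)(\tilde x_{t-1}-x_{t-1}),$$

and therefore $\tilde x_T=W_T+(-1)^TW_1$. This number lies outside $(0,1]$ with probability $1$ if $T=1$, and with probability $1/2$ if $T\ge2$. Thus $v(\tilde{\mathbb P})\ge q/2$, which is the asserted lower bound.

It remains to estimate the distance. The diagonal coupling is bicausal, so $\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})\le q^{1/r}\ell/\Gamma$. Since $k_t\le2(k_t-1)$,

$$M\,\mathsf{dl}_r^{\,\alpha}\le M_1\ell^\alpha\Bigl(\frac{k_2\cdots k_T}{\Gamma}\Bigr)^\alpha q^{\alpha/r}\le2^Tq^{1+\alpha/r}.$$

It follows that $(M\,\mathsf{dl}_r^{\,\alpha})^{r/(r+\alpha)}\le2^Tq\le(Mw^\alpha)^{r/(r+\alpha)}$, that is, $\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})\le w$. □

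## 6. The Characterization of Stable Models

Densities are used above to obtain a rate. For continuity alone a weaker condition suffices in the semialgebraic case, and this condition is also necessary. In this section $\Xi_0$ is a point, and $\Xi_t=K_t$ with $n_t\ge1$ and $\zeta_t=\xi_t$ for $t\ge1$.

**Theorem 6.1 (Points of continuity).** *For a nested distribution $\mathbb P$ the following are equivalent.*

(i) *For every $t$ and almost every $\omega$, the measure $\mu_t(\omega)$ vanishes on the zero set of every nonzero polynomial.*

(ii) *For every semialgebraic tame system, every parameter and every bounded loss satisfying (2.2), $\mathsf{dl}_1(\mathbb P,\mathbb P_j)\to0$ implies $v(\mathbb P_j)\to v(\mathbb P)$.*

(iii) *Statement (ii) holds with $\mathsf{dl}_\infty$ in place of $\mathsf{dl}_1$.*

We begin with a substitute for (4.1). It is an oscillation condition of the kind used by Billingsley and Topsøe [4] for uniformity in weak convergence.

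**Proposition 6.2.** *Let the tame system be semialgebraic, and let $\mu$ be a probability on $K_t$ which vanishes on the zero set of every nonzero polynomial. Then*

$$\kappa_t(\mu,s):=\sup_{z\in Z_{t-1}}\int o_t(z,e,s)\,\mu(\mathrm de)\longrightarrow0\qquad(s\downarrow0).$$

*Proof.* Suppose not. Since $o_t\le1$, there are $\varepsilon>0$, $s_j\downarrow0$ and $z^j\in Z_{t-1}$ such that the sets

$$E_j=\{e\in K_t:\ o_t(z^j,e,s_j)>\varepsilon\}$$

satisfy $\mu(E_j)\ge\varepsilon$. On the other hand, $\lambda(E_j)\le C_ts_j/\varepsilon\to0$ by (4.1).

The $E_j$ are fibers of one semialgebraic set, which is described by sign conditions on finitely many polynomials in $(z,s,e)$. Substitute $(z^j,s_j)$, and let $g_j$ be the product of those resulting polynomials in $e$ which are not identically zero. The polynomials $g_j$ are nonzero and have uniformly bounded degree. Off the zero set of $g_j$ all signs are locally constant, so $g_j$ vanishes on the boundary $\partial E_j\subseteq K_t$, taken in $\mathbb R^{n_t}$.

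Normalize the coefficient vectors of the $g_j$ to have norm one. The $g_j$ then have a common Lipschitz constant on $K_t$, and along a subsequence they converge uniformly on $K_t$ to a nonzero polynomial $g$.

A cube centered in $E_j$ whose volume exceeds $\lambda(E_j)$ meets $\partial E_j$. Every point of $E_j$ is therefore within $\lambda(E_j)^{1/n_t}$ of a zero of $g_j$ in $K_t$. It follows that $\sup_{E_j}|g|\to0$ along the subsequence. Thus $\mu\{|g|\le\eta\}\ge\varepsilon$ for every $\eta>0$, and so $\mu\{g=0\}\ge\varepsilon$, a contradiction. □

*Proof of Theorem 6.1.* Assume (i). The function $\omega\mapsto\kappa_t(\mu_t(\omega),s)$ is a partial supremum of a Borel function, so it is universally measurable [11, Theorem 21.10]. By Proposition 6.2 and bounded convergence, its expectation $\bar\kappa_t(s)$ tends to $0$ as $s\downarrow0$. Define

$$h_0(\delta)=\delta,\qquad h_t(\delta)=\inf_{0<s\le1}\Bigl(\frac2s\,h_{t-1}(\delta)+s+\bar\kappa_t(s)\Bigr).$$

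By induction, $h_t(\delta)\to0$ as $\delta\downarrow0$.

Consider a transfer between $\mathbb P$ and any other model, in either direction, and let the starred side be that of $\mathbb P$. For $0<s\le1$ we distinguish the cases $2D_{t-1}>s$ and $2D_{t-1}\le s$. By Markov's inequality, (4.4) and Proposition 4.2(a),

$$\mathbb E_\pi\min\{1,D_t\}\le\frac2s\,\mathbb E_\pi\min\{1,D_{t-1}\}+s+\bar\kappa_t(s).$$

Hence $\mathbb E_\pi\min\{1,D_T\}\le h_T(\delta)$, whatever the other model, the coupling and the policy. Inequality (5.3) did not use densities. Together with Proposition 4.2(b) it gives

$$|v(\mathbb P)-v(\mathbb P_j)|\le Lw_j^\beta+\Lambda\Bigl(\frac{w_j}\delta+h_T(\delta)\Bigr),\qquad w_j=\mathsf{dl}_1(\mathbb P,\mathbb P_j).$$

Letting first $j\to\infty$ and then $\delta\downarrow0$ proves (ii). Since $\mathsf{dl}_1\le\mathsf{dl}_\infty$, (ii) implies (iii).

Finally, suppose that (i) fails at stage $t$. Let $\Sigma_k$ be the set of polynomials on $\mathbb R^{n_t}$ of degree at most $k$ whose coefficient vector has norm one. For some $k$, the projection of the Borel set

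$$\bigl\{(\omega_{:t-1},g):\ g\in\Sigma_k,\ \mu_t(\omega)\{g=0\}>0\bigr\}$$

onto its first component has positive probability. By the Jankov–von Neumann theorem [11, Theorem 18.1], this set has a universally measurable selection on its projection. Extending it by a constant and changing it on a null set, we obtain an $\mathcal F_{t-1}$-measurable polynomial $g\in\Sigma_k$ with $P[g(\xi_t)=0]>0$.

Consider the semialgebraic program whose only decision is $x_{t-1}\in\Sigma_k$, with loss $H=\Phi=\mathbb 1\{x_{t-1}(\xi_t)\ne0\}$. Then $v(\mathbb P)<1$.

Obtain $\mathbb P_j$ from $\mathbb P$ by revealing at stage $t$ an additional independent variable $W$, uniform on $K_t$, and replacing $\xi_t$ by $(1-1/j)\xi_t+W/j$. The natural coupling is bicausal, so $\mathsf{dl}_\infty(\mathbb P,\mathbb P_j)\le1/j$. Under $\mathbb P_j$ the value at stage $t$ has a conditional density, and hence $v(\mathbb P_j)=1$ for all $j$. Thus (iii) fails. □

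## 7. Mixed-Integer Programs and Finite Trees

The constant in Theorem 5.1 is uniform in the parameter $a$. For polynomial programs this removes all dependence on the size or conditioning of the constraint coefficients. Let $\xi_t\in[0,1]^{n_t}$ and consider

$$\begin{array}{ll}\text{minimize}&\mathbb E\,c(\xi_1,\dots,\xi_T,x_0,\dots,x_T)\\ \text{subject to}&g_{t,i}(\xi_1,\dots,\xi_t,x_0,\dots,x_t)\le0\quad(i=1,\dots,I_t),\\&x_t\in\mathbb R^{m'_t}\times\{0,1\}^{m''_t}\text{ is }\mathcal F_t\text{-measurable}\quad(t=0,\dots,T),\end{array}\tag{7.1}$$

where $c$ and the $g_{t,i}$ are polynomials of degree at most $k$. This includes mixed-binary linear programs in which the costs, the right-hand sides and all matrices are random.

**Corollary 7.1.** *Suppose that (7.1) has relatively complete recourse over the whole cubes, and that on feasible histories $c$ takes values in an interval of length $\Lambda$. If $\mathbb P$ has conditional densities bounded by $M_1,\dots,M_T$, then for every $\tilde{\mathbb P}$ on the same cubes and every $1\le r\le\infty$,*

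$$|v(\mathbb P)-v(\tilde{\mathbb P})|\le C\Lambda\bigl(M_1\cdots M_T\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})\bigr)^{\frac r{r+1}}.$$

*The constant $C$ depends only on $T$, $k$ and the numbers $n_t,m'_t,m''_t,I_t$.*

*Proof.* The case $\Lambda=0$ is trivial. Otherwise shift and scale $c$ so that its values on feasible histories lie in $[0,1]$. Let $Y_0$ be the set of all coefficient vectors of the given format for which this holds and recourse is relatively complete. Both are first-order conditions, so $Y_0$ is semialgebraic. All these programs therefore form one tame system with $\Phi=c$. Apply Theorem 5.1 with $L=0$ and $p=\infty$. □

**Example 1 (One tree for all programs).** Let $W_1,\dots,W_T$ be independent and uniform on $[0,1]^m$, and let them generate the filtration. Suppose that $\xi_t=f_t(W_1,\dots,W_t)$, where

$$d(f(W),f(W'))\le L_f\max_t|W_t-W'_t|,$$

and that the conditional densities of the $\xi_t$ are bounded by $M_t$. Divide $[0,1]^m$ into $b=j^m$ equal cubes and round each $W_t$ to the center of its cube. This defines a tree $\tilde{\mathbb P}$ with $b$ branches per node. The rounding coupling is a product over the stages and hence bicausal, so $\mathsf{dl}_\infty(\mathbb P,\tilde{\mathbb P})\le L_f/(2j)$. For every program in Corollary 7.1,

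$$|v(\mathbb P)-v(\tilde{\mathbb P})|\le\tfrac12\,C\Lambda\,M_1\cdots M_T\,L_f\;b^{-1/m}.$$

This is the same order in $b$ that (1.1) gives for convex Lipschitz programs with deterministic constraints.

**Example 2 (A fixed charge).** Let $T=1$ and minimize $\mathbb E\,x_1$ subject to $x_1\in\{0,1\}$ and $x_1\ge\xi_1$. If $\xi_1$ is uniform on $[0,1]$, the optimal value is $1$. For $\tilde\xi_1=\xi_1\mathbb 1\{\xi_1>q\}$ it is $1-q$, while $\mathsf{dl}_r\le q^{1+1/r}$. So the exponent $r/(r+1)$ cannot be improved even for one fixed program and one fixed $\mathbb P$. This is the one-step effect known from [2].

**Example 3 (Tameness cannot be dropped).** Let $T=1$. After observing $\xi_1\in[0,1]$, minimize $x\in\{0,1\}$ subject to $|\xi_1n-m|\le x$, with integer variables $m$ and $n\ge1$. The cost is $0$ for rational $\xi_1$ and $1$ otherwise. The optimal value is thus $1$ under the uniform distribution and $0$ on every tree with rational scenarios, although such trees come arbitrarily close in $\mathsf{dl}_\infty$. Integer variables with unbounded range therefore cannot be admitted in general.

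## 8. Summary and Outlook

The nested distance controls the optimal values of tame multistage programs with random constraints and bounded discontinuous losses, provided that recourse is relatively complete and one model satisfies conditional density bounds. The additional error term is sharp in the distance and in the density bounds, and its exponent does not depend on the number of stages. Two questions remain open.

*Effective constants.* The constant $C$ comes from the uniform finiteness statement (T3) and is not explicit. It may grow with the horizon and the dimensions. Usable bounds for mixed-binary linear programs would be of practical interest.

*Unbounded integer variables.* The two-stage theory [19, 17] admits them when the recourse matrices are fixed and rational. This case is not covered here, and Example 3 shows that a multistage version has to use such additional structure.

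## Appendix A. Removing the Second Model from a Policy

A causal coupling can be simulated with independent random numbers, and these numbers can then be fixed. The argument is standard, and we include it for completeness.

**Lemma A.1.** *Let $\pi$ be causal. Let $x_t$ and $u_t$ be $\mathcal F_t\otimes\tilde{\mathcal F}_t$-measurable decisions on $\Omega\times\tilde\Omega$ which are everywhere feasible for the data $\zeta$. Then $v(\mathbb P)\le\mathbb E_\pi H(\xi,z_T,u)$. If the right side is finite, some policy for $\mathbb P$ has at most this expected loss.*

*Proof.* Let $Q_t$ be a regular conditional distribution of $\tilde\omega_t$ given $(\omega_{:t},\tilde\omega_{:t-1})$ under $\pi$. Every probability kernel into a standard Borel space is the law of a jointly measurable function of its argument and a uniform random variable [10, Lemma 3.22]. Let $F_t$ be such a function for $Q_t$. For $s\in[0,1]^T$ define recursively

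$$G_t(\omega,s)=F_t\bigl(\omega_{:t},G_1(\omega,s),\dots,G_{t-1}(\omega,s),s_t\bigr).$$

Under $P\otimes\lambda$, the conditional distribution of $G_t$ given $(\omega_{:t},G_{:t-1})$ is $Q_t$. The conditional distribution of $\omega_t$ given $(\omega_{:t-1},G_{:t-1})$ is $P[\mathrm d\omega_t\mid\omega_{:t-1}]$, because $s$ is independent of $\omega$. By (2.1), $\pi$ has the same successive conditional distributions. Hence $(\omega,G(\omega,s))$ has law $\pi$.

For fixed $s$, the map $G_t(\cdot,s)$ is $\mathcal F_t$-measurable. Substituting $\tilde\omega=G(\omega,s)$ into $(x,u)$ therefore gives a policy for $\mathbb P$. Let $J(s)\ge v(\mathbb P)$ be its expected loss. If $\mathbb E_\pi H=+\infty$, there is nothing to prove. Otherwise Fubini's theorem gives $\int J(s)\,\mathrm ds=\mathbb E_\pi H$, and both assertions follow. □
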